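\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Gs}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avar}{avar}

\title{Limits to the efficiency of higher-order moments\\ in structural VARs with common volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper determines how precisely relative impact responses in a structural vector autoregression can be estimated if the shocks are only assumed to be mean independent. We evaluate estimators at iid shocks that are the product of a common volatility and independent innovations with regular densities, at most one of them Gaussian. If the log-volatility is normal with variance $s^2$, every GMM estimator based on polynomial moments, of any order and with any weighting, has asymptotic variance at least of order $e^{9s^2}$. This lower bound has a closed form and a sharp exponent. The semiparametric efficiency bound behaves very differently. It remains bounded over all volatility distributions with finite positive and negative moments if and only if the system has at least four variables. Under lognormal volatility and a nondegeneracy condition, it grows like $s$ with three variables and like $se^{s^2/4}$ with two, and we obtain both constants. For every fixed $s>0$, there are normal mixture innovations for which the relative efficiency of all polynomial-moment estimators is arbitrarily close to zero.
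\end{abstract}

\section{Introduction}

Structural vector autoregressions (SVARs) can be identified from the higher-order moments of non-Gaussian shocks, see, e.g., \citet{LL21} and \citet{K21}. The traditional assumption of independent shocks excludes a volatility component shared by several shocks \citep{MPQ22}. A recent literature therefore asks only that no shock can be predicted in mean from the others \citep{MZ24,RSZ25,MRSZ26}. For this model, \citet{KW} develop a generalized method of moments (GMM) estimator based on the conditions of order two to four. They show that its usual weighting is optimal although the reduced form is estimated, and they propose a stable implementation, called CSUE-SWI.

Efficiency in this sense is relative to a given list of moment conditions, which leaves two questions. First, how much can be gained by adding moments of order five, six and beyond? If the shocks have a moment generating function, their moments capture mean independence completely \citep[cf.][Theorem 2.3]{RSZ25}, and one may expect a long enough list to be nearly efficient. However, this condition fails under lognormal stochastic volatility, a leading reason for assuming mean independence in the first place. Second, what can be achieved by an arbitrary estimator that relies on mean independence alone? We answer both questions for iid shocks $\eps_t=\sigma_t\eta_t$, where the volatility $\sigma_t$ is a scalar and the $n$ components of $\eta_t$ are independent, have regular densities, and include at most one Gaussian.

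Our first contribution is a lower bound for polynomial moments of all orders. If $\log\sigma_t$ is normal with variance $s^2$, they retain at most an explicit fraction of the information about a rotation that would be available with observed volatility. This fraction is at most $0.35$ at $s^2=0.3$ and decays at least as fast as $e^{-9s^2}$. For skewed innovations, the ratio of the variance of CSUE-SWI to the best variance obtainable from mean-independence moments of all orders tends to one as $s\to\infty$. In this regime, the estimator of \citet{KW} cannot be improved by lengthening its list of moments.

Our second contribution concerns all regular estimators and shows that the cost of common volatility depends on the number of variables. For $n\ge4$, the efficiency bound is bounded over volatility distributions, and its worst case is the bound obtained from scale-invariant moment conditions. For $n\le3$, it diverges. Under lognormal volatility and the nondegeneracy conditions given below, the smallest asymptotic variances have the following exact orders as $s\to\infty$:
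\begin{center}
\begin{tabular}{lccc}
\toprule
 & $n=2$ & $n=3$ & $n\ge4$\\
\midrule
Polynomial moments, skewed innovations & $e^{9s^2}$ & $e^{9s^2}$ & $e^{9s^2}$\\
Polynomial moments, excess kurtosis but no skewness & $e^{16s^2}$ & $e^{16s^2}$ & $e^{16s^2}$\\
All estimators regular under mean independence & $se^{s^2/4}$ & $s$ & $1$\\
\bottomrule
\end{tabular}
\end{center}

Several strands of earlier work are related. Efficiency under full independence is studied by \citet{AC97} and \citet{CB06}. \citet{KM05} construct estimating functions for sources with dependent variances, and \citet{MZ24} derive efficient estimators for a given set of moment or cumulant restrictions. Our starting point, which expresses the efficiency bound as a limit of GMM bounds, is the analogue of results of \citet{C87} and \citet{HP16}. We prove it directly because our conditioning variables depend on the parameter. The lognormal law is not determined by its moments \citep{H63}, and \citet{C11} uses $q$-series to quantify the Fisher information that the moments miss about the parameters of a lognormal variable. This is the closest precedent for our first contribution, in which the lognormal variable is a latent nuisance and the target is the impact matrix. To our knowledge, the lower bound for this problem, the threshold at four variables and the rates below that threshold are new.

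Section~\ref{sec:model} sets out the model, and Section~\ref{sec:bound} characterizes the efficiency bound. Section~\ref{sec:poly} treats polynomial moments and Section~\ref{sec:dim} the role of the dimension. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} concludes. Proofs and lemmas are in the appendix.

\section{SVAR with mean independent shocks}\label{sec:model}

Consider a stable and stationary VAR of known finite order in $n\ge2$ variables,
\[
y_t=(Z_{t-1}'\otimes I_n)\alpha_0+u_t,\qquad u_t=B_0\eps_t,
\]
where $Z_{t-1}$ stacks the lags of $y_t$, the matrix $B_0$ is nonsingular and $(\eps_t)_t$ is iid. As in \citet{KW}, there is no intercept. Every impact matrix near $B_0$ can be written uniquely as
\[
B=B_0(I_n+A)D,
\]
where $A$ has zero diagonal and $D$ is positive and diagonal. The parameter of interest is the vector $a=(a_{ij})_{i\ne j}$ of off-diagonal entries of $A$. It determines the directions of the columns of $B$ and hence all impact responses under a unit-effect normalization. We absorb $D$ into the distribution of the shocks, whose variances are therefore unrestricted.

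\begin{assumption}[Mean independence]\label{ass:wi}
The law $P$ of $\eps$ has a Lebesgue density $p$, and
\begin{enumerate}[label=(\roman*)]
\item $\E\|\eps\|^4<\infty$ and $\E[\eps_i\mid\eps_{-i}]=0$ for all $i$;
\item the law of $(I_n+A)\eps$ is differentiable in quadratic mean (DQM) in $a$ at $a=0$, with score $\dot\ell$.
\end{enumerate}
\end{assumption}

Mean independence is what the econometrician maintains. The next assumption describes the distributions at which we evaluate estimators. Throughout, $C$ denotes a finite constant that may change from line to line.

\begin{assumption}[Common volatility]\label{ass:cv}
We have $\eps=\sigma\eta$, where
\begin{enumerate}[label=(\roman*)]
\item $\sigma>0$ is independent of $\eta$, and its law $\mu$ belongs to the class $\mathcal M$ of laws with $\E\sigma^z<\infty$ for all $z\in\R$;
\item $\eta_1,\dots,\eta_n$ are independent with mean zero, variance one and finite moments of all orders, and at most one is Gaussian;
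\item $\eta_i$ has a positive, locally absolutely continuous density $f_i$ with $f_i(\lambda x)\le Cf_i(x)$ for all $x$ and $\lambda\ge1$, and $\chi_i:=-f_i'/f_i$ satisfies $|\chi_i(x)|\le C(1+|x|)^C$.
\end{enumerate}
\end{assumption}

Part (iii) covers all finite normal mixtures and the Laplace and logistic laws. Write $P_\eta$ for the law of $\eta$. By Lemma~\ref{lem:score}, Assumption~\ref{ass:cv} implies Assumption~\ref{ass:wi} with
\begin{equation}\label{eq:score}
\dot\ell=\E[\ell(\eta)\mid\eps],\qquad \ell_{ij}(\eta):=\eta_j\chi_i(\eta_i).
\end{equation}
We write $\dot\ell_a:=a'\dot\ell$, $\ell_a:=a'\ell$ and $F_i:=\E\chi_i(\eta_i)^2$. The matrix $F:=\E[\ell\ell']$ is the Fisher information when the volatility is observed and the densities are known. Let $\mu_s$ be the law with $\log\sigma\sim\mathcal N(0,s^2)$. The zero mean is a normalization, since multiplying all shocks by a constant changes none of the variances below. Limits in $s$ are always taken after the limit in the sample size $T$.

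\section{The efficiency bound under mean independence}\label{sec:bound}

Let $\Gs$ be the linear span of the moment functions $x_ih(x_{-i})$ with $1\le i\le n$ and smooth, compactly supported $h$. Let $\Hs(P)$ be its closure in $L^2(P)$. This space contains every square-integrable function $x_ih(x_{-i})$, because smooth compactly supported functions are dense in $L^2$ of any finite Borel measure on $\R^{n-1}$. With $\Pi$ the projection on $\Hs(P)$, define $\I:=\E[(\Pi\dot\ell)(\Pi\dot\ell)']$, so that
\begin{equation}\label{eq:var}
a'\I a=\sup_{\psi}\frac{\E[\psi(\eps)\dot\ell_a]^2}{\E\psi(\eps)^2},
\end{equation}
where $\psi$ ranges over the nonzero elements of either $\Gs$ or $\Hs(P)$. Let $V^*_{ij}:=\sup\{a_{ij}^2:a'\I a\le1\}$. If $\I$ is nonsingular, this is the diagonal entry of $\I^{-1}$ belonging to $a_{ij}$.

\begin{proposition}\label{prop:bound}
Let Assumption~\ref{ass:wi} hold.
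\begin{enumerate}[label=(\roman*)]
\item For $a$ near zero, there are mean independent shocks $\eps^a$ with uniformly bounded second moments and $\eps^0\sim P$ such that the law of $(I_n+A)\eps^a$ is DQM at $a=0$ with Fisher information $\I$.
\item Let $\I$ be nonsingular and $\delta>0$. There are finitely many moment functions in $\Gs$ for which optimally weighted GMM, computed from least-squares residuals and minimized over a small neighborhood of the truth, has asymptotic variance at most $\I^{-1}+\delta I_{n(n-1)}$.
\end{enumerate}
\end{proposition}

We call an estimator regular if it is regular along the DQM submodels with mean independent shocks and bounded second moments. By (i) and the convolution and local asymptotic minimax theorems \citep[Theorems 8.8 and 8.11]{vdV98}, $V^*_{ij}$ is a lower bound for the asymptotic variance of every regular estimator of $a_{ij}$ and for the local asymptotic minimax quadratic risk of every estimator. This holds, conditionally on presample values, even if $\alpha_0$ is known. By (ii), the bound can be approached with unknown $\alpha_0$.

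At independent shocks, $\ell_{ij}=\eta_j\chi_i(\eta_i)$ is itself of the form $x_jh(x_{-j})$. Thus $\Pi\ell=\ell$, and the weaker assumption costs nothing if it was not needed.

\begin{corollary}\label{cor:free}
Under Assumption~\ref{ass:cv} with constant volatility, $\I=F$.
\end{corollary}

\section{The information in higher-order moments}\label{sec:poly}

We call $\hat a$ a \emph{polynomial-moment estimator} if, at the true value $a=0$,
\begin{equation}\label{eq:poly}
\sqrt T\,\hat a=\frac1{\sqrt T}\sum_{t=1}^T\psi(\eps_t)+o_p(1),\qquad \E\psi(\eps)=0,\qquad \E[\psi(\eps)\dot\ell']=I_{n(n-1)},
\end{equation}
for a vector of polynomials $\psi$. This covers every consistent GMM estimator with finitely many valid polynomial conditions $g$, a Jacobian $G$ of full column rank and a positive definite limiting weight $W$. Indeed, $\psi$ then consists of the rows of $-(G'WG)^{-1}G'Wg$ that belong to $a$, and the corresponding columns of $G$ are $-\E[g\dot\ell']$. The conditions need not come from mean independence. They may even use knowledge of the true shock distribution.

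Let $r\ge3$ be the lowest order above two at which some $\eta_i$ has a nonzero cumulant. Thus $r=3$ if some innovation is skewed. With $q:=e^{-s^2}$ and $(q)_k:=\prod_{j=1}^k(1-q^j)$, define
\[
\rho_r(s):=(q)_\infty\sum_{k=r}^\infty\frac{q^{k^2}}{(q)_k^2}.
\]
We have $0<\rho_r(s)<1$ for $s>0$, and $\rho_r(s)\sim e^{-r^2s^2}$ as $s\to\infty$.

Let $\mathcal W_k$ be the span of the monomials of degree $k$ in which some variable has exponent one. These are the conditions of order $k$ implied by mean independence. Optimally weighted GMM based on all of them up to order $d$ estimates $a_{ij}$ with asymptotic variance
\begin{equation}\label{eq:Vd}
V^{(d)}_{ij}=\min\bigl\{\E\psi(\eps)^2:\ \psi\in\mathcal W_2+\dots+\mathcal W_d,\ \ \E[\psi\dot\ell_a]=a_{ij}\text{ for all }a\bigr\}.
\end{equation}
The unit-variance conditions exactly identify $D$ and do not affect this variance. Hence $V_{ij}^{(4)}$ is the variance of CSUE-SWI with a consistently estimated weight. Let $V^{(\infty)}_{ij}:=\inf_dV^{(d)}_{ij}$.

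\begin{proposition}\label{prop:poly}
Let Assumption~\ref{ass:cv} hold with $\mu=\mu_s$, $s>0$, and let $i\ne j$.
\begin{enumerate}[label=(\roman*)]
\item Every polynomial-moment estimator satisfies
\[
\avar(\hat a_{ij})\ge\frac1{(F_i+F_j-2)\,\rho_r(s)}.
\]
\item Suppose that at most one innovation has a zero cumulant of order $r$. Then there is a constant $\bar v\in(0,\infty)$, depending only on $i$, $j$ and $P_\eta$, such that for every $d$ with $r\le d\le\infty$,
\[
V^{(d)}_{ij}\sim\bar v\,e^{r^2s^2}\qquad\text{as }s\to\infty.
\]
\end{enumerate}
\end{proposition}

The number $F_i+F_j-2$ is the information about a rotation of shocks $i$ and $j$ with observed volatility. Moments below order $r$ are uninformative about this rotation, and the others involve the volatility only through $\sigma^r,\sigma^{r+1},\dots$. The fraction $\rho_r(s)$ is the uncentered $R^2$ from regressing the constant one on all these powers. Part (ii) shows that the exponent in (i) is sharp. For $r\in\{3,4\}$, it also gives $V^{(4)}_{ij}/V^{(\infty)}_{ij}\to1$.

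The loss is not confined to large $s$.

\begin{proposition}\label{prop:small}
Fix $n\ge2$ and $s>0$. Let $\mu=\mu_s$, and let every $\eta_i$ have the law $\frac12\mathcal N(0,\delta^2)+\frac12\mathcal N(0,2-\delta^2)$. There are constants $c,C>0$, depending only on $n$ and $s$, such that for all sufficiently small $\delta>0$, every polynomial-moment estimator has $\avar(\hat a_{ij})\ge c$, whereas $V^*_{ij}\le C\delta^2$.
\end{proposition}

With the same innovations and constant volatility, $V_{ij}^{(\infty)}=V_{ij}^*$ for every $\delta\in(0,1)$. This follows from Corollary~\ref{cor:free}, since the odd function $\chi_i$ is an $L^2(f_i)$-limit of odd polynomials. Hence any amount of lognormal volatility lowers the worst-case efficiency of higher-order moments over this family from one to zero.

\section{Common volatility and the number of variables}\label{sec:dim}

To see what other moment conditions can achieve, allow real exponents and consider
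\begin{equation}\label{eq:real}
\psi(x)=x_i\prod_{l\ne i}|x_l|^{z_l}\,\mathbf 1\{e_lx_l>0\},\qquad e_l\in\{-1,1\}.
\end{equation}
This function is homogeneous of degree $k=1+\sum_lz_l$. Lognormal volatility multiplies its ratio in \eqref{eq:var} by $(\E\sigma^k)^2/\E\sigma^{2k}=e^{-k^2s^2}$, so $k$ should be as close to zero as possible. A finite variance requires $z_l>-1/2$ for all $l$, and therefore
\[
k>\nu:=\frac{3-n}2.
\]
Degree zero is thus available exactly when $n\ge4$. The next two propositions show that this threshold applies to all regular estimators.

Fix $P_\eta$ and write $\I(\mu)$ and $V^*_{ij}(\mu)$ for the information and the bound. Let $\Hs_*$ be the closed subspace of all $\psi\in\Hs(P_\eta)$ with $\psi(\lambda x)=\psi(x)$ a.e.\ for every $\lambda>0$. With $\Pi_*$ the projection on $\Hs_*$, define $\I_*:=\E[(\Pi_*\ell)(\Pi_*\ell)']$.

\begin{proposition}\label{prop:worst}
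Under Assumption~\ref{ass:cv},
\begin{enumerate}[label=(\roman*)]
\item $\I(\mu)\succeq\I_*$ for every $\mu\in\mathcal M$, and $\I(\mu_s)\to\I_*$ as $s\to\infty$;
\item $\I_*$ is positive definite if $n\ge4$, and $\I_*=0$ if $n\le3$.
\end{enumerate}
Consequently, for every $i\ne j$, $\sup_{\mu\in\mathcal M}V^*_{ij}(\mu)$ is finite if and only if $n\ge4$. In that case it equals $[\I_*^{-1}]_{ij,ij}$.
\end{proposition}

For $n\ge4$, the classical condition of at most one Gaussian innovation therefore gives a nonsingular information matrix, uniformly in the volatility. No genericity condition on cumulants is needed.

To describe the divergence for $n\le3$, let $m:=n-1$ and $f_{-i}:=\prod_{l\ne i}f_l$. For $y=(y_l)_{l\ne i}\in\R^m$ and unit vectors $\omega\in\R^m$, define
\[
b_i(y):=f_{-i}(y)\sum_{j\ne i}\bigl(a_{ij}y_j+a_{ji}\chi_j(y_j)\bigr),\qquad
R_i(\omega):=\int_0^\infty b_i(\varrho\omega)\,\varrho^{m/2-1}d\varrho .
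\]
Both are linear in $a$. Define the symmetric matrix $J$ by
\[
a'Ja:=\sum_{i=1}^n\frac1{f_{-i}(0)}\int R_i(\omega)^2\,d\omega,
\]
where $d\omega$ is counting measure on $\{-1,1\}$ if $n=2$ and arc length if $n=3$. Let $\phi$ and $\bar\Phi$ be the standard normal density and survival function.

\begin{proposition}\label{prop:rates}
Under Assumption~\ref{ass:cv}, as $s\to\infty$,
\[
s\,e^{s^2/4}\,\I(\mu_s)\to\frac1{2\sqrt\pi}\,J\quad\text{if }n=2,\qquad\quad
s\,\I(\mu_s)\to\Bigl(\int_\R\frac{\phi(t)^2}{\bar\Phi(t)}\,dt\Bigr)J\quad\text{if }n=3.
\]
For $n=3$, the matrix $J$ is positive definite if at least two of the densities $f_j$ are each either symmetric and non-Gaussian, or continuously differentiable near zero with $f_j'(0)\ne0$.
\end{proposition}

Thus $V^*_{ij}(\mu_s)$ is always at least of order $se^{s^2/4}$ for $n=2$ and of order $s$ for $n=3$. If $J$ is nonsingular, these orders are exact and the constants follow by inversion. For $n=2$, nonsingularity means that the four linear forms $R_1(\pm1)$ and $R_2(\pm1)$ in $(a_{12},a_{21})$ have rank two.

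The proof rests on the following construction. A small change of the impact matrix creates a nonzero conditional mean of $\eps_i$ given $\eps_{-i}$. It can be cancelled by moving a little probability mass in states where the volatility is high but all other shocks happen to be small, since $\eps_i$ has great leverage there. With one or two other shocks, such states are frequent enough to hide the change.

\section{An example with Laplace innovations}\label{sec:ex}

Let $n=2$ and $f_i(x)=e^{-\sqrt2|x|}/\sqrt2$. Then $\chi_i=\sqrt2\operatorname{sign}$, $F_i=2$, $r=4$, and the diagonal entries of $F^{-1}$ equal $2/3$.

The rotation score is odd in each shock and changes sign when the shocks are exchanged. Its projection on $\mathcal W_2+\mathcal W_3+\mathcal W_4$ is therefore a multiple of $\eps_1\eps_2^3-\eps_1^3\eps_2$. Since $\E\eta_i^4=6$ and $\E\eta_i^6=90$, this function has variance $108\,\E\sigma^8$ and covariance $6\,\E\sigma^4$ with the score. Hence $V_{12}^{(4)}\ge3e^{16s^2}$. By Proposition~\ref{prop:poly}, moments of any order give a variance of at least $1/(2\rho_4(s))$.

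In contrast, $\sigma\ell_{ij}=\sqrt2\,\eps_j\operatorname{sign}(\eps_i)$ belongs to $\Hs(P)$. Inserting $\psi=\sigma\ell_a$ in \eqref{eq:var} yields $\I(\mu_s)\succeq e^{-s^2}F$ and $V_{12}^*\le\frac23e^{s^2}$. Table~\ref{tab} evaluates these expressions.

\begin{table}[ht]
\centering
\caption{Asymptotic variance for $a_{12}$ in the bivariate Laplace example}\label{tab}
\medskip
\begin{tabular}{lrrrr}
\toprule
 & $s^2=0.2$ & $s^2=0.3$ & $s^2=0.5$ & $s^2=1$\\
\midrule
Cokurtosis $e^{4s^2}$ & 2.23 & 3.32 & 7.39 & 54.6\\
$\rho_4(s)$ & 0.426 & 0.0753 & 0.00164 & $2.18\times10^{-7}$\\
\midrule
CSUE-SWI, at least & 73 & 364 & 8,900 & $2.6\times10^7$\\
Moments of any order, at least & 1.1 & 6.6 & 300 & $2.2\times10^6$\\
Efficiency bound, at most & 0.82 & 0.90 & 1.10 & 1.82\\
\bottomrule
\end{tabular}
\par\medskip
\begin{minipage}{0.92\linewidth}\footnotesize
\textit{Notes:} The cokurtosis is $\E[\eps_1^2\eps_2^2]$ for standardized shocks. For orientation, it is $3.28$ in the simulation of \citet{KW}, whose volatility has two states and is not lognormal.
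\end{minipage}
\end{table}

Finally, evaluating the gamma integrals in $R_i$ gives $a'Ja=\frac\pi8[(a_{12}+4a_{21})^2+(a_{21}+4a_{12})^2]$. The matrix $J$ is nonsingular, and Proposition~\ref{prop:rates} yields
\[
V^*_{12}(\mu_s)\sim\frac{272}{225\sqrt\pi}\;s\,e^{s^2/4}.
\]

\section{Conclusion}\label{sec:con}

Under lognormal common volatility, optimal weighting and additional polynomial moments cannot in general make SVAR-GMM efficient. Most of the loss under strong volatility is due to the polynomial form of the conditions and can be avoided without assuming more than mean independence. The part that cannot be avoided stays bounded exactly when there are at least four variables. These results are local and concern iid shocks. The lower bounds for two and three variables do not apply to estimators that impose the common-volatility structure itself. The moment functions in Proposition~\ref{prop:bound}(ii) depend on the shock distribution, and we have not studied how to select them from the data.

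\appendix
\section{Proofs}

In a DQM family, the mean of a statistic with locally bounded second moment is differentiable, and its derivative is the covariance with the score \citep[Section I.7]{IH81}. Hence
\begin{equation}\label{eq:ibp}
\E[\psi(\eps)\dot\ell_a]=\E[(A\eps)'\nabla\psi(\eps)]
\end{equation}
for $\psi\in\Gs$ and, under Assumption~\ref{ass:cv}, for every smooth $\psi$ with polynomially bounded gradient. Under that assumption, \eqref{eq:score} also gives $\E[\psi(\eps)\dot\ell_a]=\E[\psi(\sigma\eta)\ell_a(\eta)]$ for all $\psi\in L^2(P)$. We write $f_{i,\lambda}$ for the density of $\lambda\eta_i$. Likewise, $f_\lambda$, $f_{-i,\lambda}$ and $f_{-ij,\lambda}$ are the densities of $\lambda\eta$ and of its subvectors without the indicated components. Empty products equal one.

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
(i) Let $k:=\Pi\dot\ell-\dot\ell$. Its components have mean zero and are orthogonal to $\Gs$, so $\int x_ik(x)p(x)\,dx_i=0$ for a.e.\ $x_{-i}$. The function $p(1+a'k)$ therefore integrates to one and satisfies the mean restrictions, but it may be negative. Let $e_a\ge0$ be its negative part. Then
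\[
\int e_a\le\|a\|^2\,\E\bigl[\|k\|^2\mathbf 1\{\|k\|>1/\|a\|\}\bigr]=o(\|a\|^2).
\]
Let $S$ run through the $2^n$ diagonal sign matrices, and let $p_a$ be the density proportional to
\[
p(x)(1+a'k(x))+\sum_Se_a(Sx).
\]
This function is nonnegative because of the term $S=I_n$. It satisfies the mean restrictions because the sum is even in every coordinate. Its second moments are bounded because $\E[\|\eps\|^2\|k\|]<\infty$.

The $L^1$ distance between $p_a$ and $p(1+a'k)_+$ is $o(\|a\|^2)$, so the $L^2$ distance between their square roots is $o(\|a\|)$. Since $|(1+t)_+^{1/2}-1|\le|t|$, dominated convergence gives $\sqrt{p_a}=\sqrt p\,(1+a'k/2)+o(\|a\|)$ in $L^2$. The change of variables by $I_n+A$ acts on square-root densities as a unitary operator $U_a$, which converges strongly to the identity as $a\to0$. Therefore
\[
U_a\sqrt{p_a}-\sqrt p=U_a(\sqrt{p_a}-\sqrt p)+(U_a\sqrt p-\sqrt p)=\tfrac12a'(k+\dot\ell)\sqrt p+o(\|a\|).
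\]
The score is $k+\dot\ell=\Pi\dot\ell$, as required.

(ii) Take increasing finite-dimensional subspaces of $\Gs$ whose union is dense in $\Hs(P)$, and let $g$ be a basis in $L^2(P)$ of one of them. These conditions hold at every scaling of the shocks, so the normalization of the columns of $B$ does not affect their Jacobian in $a$. By \eqref{eq:ibp}, it is $G=-\E[g\dot\ell']$. With $S_{gg}=\E[gg']$, the matrix $G'S_{gg}^{-1}G$ is the variance of the projection of $\dot\ell$ on the subspace. It converges to $\I$, so we may choose $g$ with $(G'S_{gg}^{-1}G)^{-1}\preceq\I^{-1}+\delta I_{n(n-1)}$. Then $G$ has full column rank, and the truth is an isolated zero of the population moments.

Since $\|\nabla g(x)\|\le C(1+\|x\|)$, the moment functions and their derivatives in $(\alpha,a)$ are locally dominated by the integrable variable $C(1+\|u_t\|+\|Z_{t-1}\|)^2$. The uniform ergodic theorem gives consistency of the local minimizer and convergence of the sample Jacobians. As observed by \citet[Section 3]{KW}, the expected Jacobian in $\alpha$ is zero, because $Z_{t-1}$ has mean zero and is independent of $\eps_t$. The least-squares estimator is $\sqrt T$-consistent, so it drops out of the expansion of the first-order condition. The central limit theorem for the iid vectors $g(\eps_t)$ gives the variance $(G'S_{gg}^{-1}G)^{-1}$.
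\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Write a polynomial as $\psi=\sum_k\psi_k$, with $\psi_k$ homogeneous of degree $k$. Let $A$ be skew-symmetric. For $k<r$, the expectation $\E[\psi_k(\eta)\ell_a]=\E[(A\eta)'\nabla\psi_k(\eta)]$ is the same as for a standard normal vector. It is zero by rotation invariance. Hence
\begin{equation}\label{eq:signal}
\E[\psi(\eps)\dot\ell_a]=\sum_{k\ge r}\E\sigma^k\,\E[\psi_k(\eta)\ell_a].
\end{equation}

(i) Let $w(\sigma)$ be the projection of the constant one on the closed span of $\{\sigma^k:k\ge r\}$. Then $\E[w(\sigma)\sigma^k]=\E\sigma^k$ for $k\ge r$, so \eqref{eq:signal} equals $\E[\psi(\eps)w(\sigma)\ell_a(\eta)]$. Take $a_{ij}=-a_{ji}=1$ and all other entries zero, so that $\E\ell_a^2=F_i+F_j-2$. If $\psi$ is the influence function of $\hat a_{ij}$, then \eqref{eq:poly}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:theta}(i) give
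\[
1\le\E\psi(\eps)^2\;\E w(\sigma)^2\;\E\ell_a^2=\avar(\hat a_{ij})\,\rho_r(s)\,(F_i+F_j-2).
\]

(ii) For skew-symmetric $A$ and $k\ne l$,
\[
\E[\eta_k\eta_l^{r-1}\ell_a]=a_{kl}\bigl(\E\eta_l^r-(r-1)\E\eta_l^{r-2}\bigr).
\]
The bracket is the $r$th cumulant of $\eta_l$, because those of orders $3,\dots,r-1$ vanish. It is nonzero for at least one index in every pair. With $\Pi_r$ the projection on $\mathcal W_r$ in $L^2(P_\eta)$, the map $a\mapsto\Pi_r\ell_a$ is thus injective on skew-symmetric matrices. So there is an element $\psi^*\in\mathcal W_r$ of minimal norm with $\E[\psi^*(\eta)\ell_a]=a_{ij}$ for all skew-symmetric $A$. It has the form $\psi^*=\Pi_r\ell_{a^*}$ with $A^*$ skew-symmetric, and $\bar v:=\E\psi^*(\eta)^2=a^*_{ij}>0$.

For the upper bound, note that the linear form $a\mapsto a_{ij}-\E[\psi^*(\eta)\ell_a]$ vanishes on skew-symmetric matrices. It therefore equals $\sum_{k<l}\beta_{kl}(a_{kl}+a_{lk})$ for constants $\beta_{kl}$ that do not depend on $s$. As $\E[\eta_k\eta_l\ell_a]=a_{kl}+a_{lk}$, the polynomial
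\[
\frac{\psi^*(x)}{\E\sigma^r}+\sum_{k<l}\beta_{kl}\frac{x_kx_l}{\E\sigma^2}
\]
is feasible in \eqref{eq:Vd} for $d\ge r$. Its first term has second moment $\bar ve^{r^2s^2}$, and the sum has second moment $O(e^{4s^2})$. Since $r\ge3$, we obtain $V_{ij}^{(d)}\le(1+o(1))\bar ve^{r^2s^2}$.

For the lower bound, let $\psi$ be feasible for some $d$. Apply \eqref{eq:signal} with $a^*$, the Cauchy--Schwarz inequality, the identity $(\E\sigma^k)^2=q^{k^2}\E\sigma^{2k}$ and Lemma~\ref{lem:theta}(ii):
\[
\bar v^2\le\Bigl(\bar vq^{r^2}+\E\ell_{a^*}^2\sum_{k>r}q^{k^2}\Bigr)\sum_k\E\sigma^{2k}\,\E\psi_k(\eta)^2
\le(1+o(1))\,\bar vq^{r^2}\,\E\psi(\eps)^2 .
\]
The $o(1)$ term depends on neither $\psi$ nor $d$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $\psi=\sum_k\psi_k$ be the influence function of $\hat a_{ij}$, and let $A$ generate the rotation in the $(i,j)$ plane, as above. Let $N_k=\binom{n+k-1}k$, and let $|\psi_k|_2$ be the $L^2$ norm under the uniform law on the unit sphere. The homogeneous polynomials of degree $k$ form a rotation-invariant space of dimension $N_k$. The squares of an orthonormal basis therefore sum to $N_k$ on the sphere, which gives $|\psi_k|\le N_k^{1/2}|\psi_k|_2$ there. Along each orbit of the rotation, $\psi_k$ is a trigonometric polynomial of degree at most $k$. Bernstein's inequality yields
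\[
|(Ax)'\nabla\psi_k(x)|\le kN_k^{1/2}|\psi_k|_2\|x\|^k .
\]
Let $Z\sim\mathcal N(0,(2-\delta^2)I_n)$. Then $\E\|\eta\|^k\le(\E\|Z\|^{2k})^{1/2}$. The density of $\eta$ is at least $2^{-n}$ times that of $Z$, so $\E\psi_k(\eta)^2\ge2^{-n}|\psi_k|_2^2\,\E\|Z\|^{2k}$. Together, $\E[\psi_k(\eta)\ell_a]^2\le2^nk^2N_k\E\psi_k(\eta)^2$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:theta}(ii),
\[
1=\E[\psi\dot\ell_a]^2\le\frac{2^n}{\theta(s)}\Bigl(\sum_{k\ge1}k^2N_kq^{k^2}\Bigr)\E\psi(\eps)^2.
\]
The series converges and does not depend on $\delta$. This proves the first claim.

For the second, take any unit vector $a$ and let $\psi(x)=\sum_{k\ne l}a_{kl}x_l\tanh(x_k/\delta)\in\Hs(P)$. Then $\E\psi(\eps)^2\le n^2\E\sigma^2$. By \eqref{eq:ibp},
\[
\E[\psi\dot\ell_a]=\delta^{-1}\E[\sigma^2\tanh'(\sigma\eta_1/\delta)]+\E[\eps_1\tanh(\eps_1/\delta)]\sum_{k\ne l}a_{kl}a_{lk}.
\]
With probability one half, $\eta_1/\delta$ is drawn from the standard normal law. The first term is therefore at least a positive constant times $1/\delta$. The second is at most $\E\sigma$ in absolute value. By \eqref{eq:var}, $a'\I a\ge1/(C\delta^2)$ for small $\delta$.
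\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
(i) Let $\psi\in\Hs_*$ and $\mu\in\mathcal M$. By Lemma~\ref{lem:member}, $\psi\in\Hs(P)$. Since $\psi(\sigma\eta)=\psi(\eta)$ a.s., its ratio in \eqref{eq:var} is $\E[\psi(\eta)\ell_a]^2/\E\psi(\eta)^2$. Maximizing over $\Hs_*$ gives $\I(\mu)\succeq\I_*$.

For the limit, we use an averaging argument of Hunt--Stein type. Fix $a$, and choose $\psi_s\in\Gs$ with $\E\psi_s(\eps)^2\le1$ and $\E[\psi_s\dot\ell_a]\ge(a'\I(\mu_s)a)^{1/2}-1/s$ under $\mu_s$. Define
\[
\bar\psi_s(x):=\int\psi_s(e^\tau x)\phi_s(\tau)\,d\tau,
\]
where $\phi_s$ is the $\mathcal N(0,s^2)$ density. This is a sum of functions $x_ih_i(x_{-i})$ with bounded $h_i$, so it belongs to $\Hs(P_\eta)$. It has norm at most one, and $\E[\bar\psi_s(\eta)\ell_a]=\E[\psi_s\dot\ell_a]$. For fixed $c\in\R$, the Cauchy--Schwarz inequality gives
\[
\E\bigl[(\bar\psi_s(e^c\eta)-\bar\psi_s(\eta))^2\bigr]\le\int\frac{(\phi_s(\tau-c)-\phi_s(\tau))^2}{\phi_s(\tau)}\,d\tau=e^{c^2/s^2}-1\to0.
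\]
Take a sequence $s\to\infty$ along which $a'\I(\mu_s)a$ tends to its upper limit and $\bar\psi_s$ converges weakly in $L^2(P_\eta)$ to some $\psi\in\Hs(P_\eta)$. The density of $\eta$ is locally bounded away from zero. Hence both $\bar\psi_s$ and $\bar\psi_s(e^c\,\cdot)$ converge when integrated against bounded functions with compact support, and $\psi(e^cx)=\psi(x)$ a.e. So $\psi\in\Hs_*$ has norm at most one, and
\[
\limsup_{s\to\infty}\,(a'\I(\mu_s)a)^{1/2}\le\E[\psi(\eta)\ell_a]\le(a'\I_*a)^{1/2}.
\]

(ii) For $n\le3$, the claim follows from (i) and Proposition~\ref{prop:rates}, whose proof does not use the present proposition. Let $n\ge4$, suppose that $a'\I_*a=0$, and fix $i$. The set
\[
\mathcal Z:=\Bigl\{(z_l)_{l\ne i}:\ z_l>-\tfrac12,\ \sum_lz_l=-1\Bigr\}
\]
is nonempty and open in its hyperplane, since $(n-1)/2>1$. For $z\in\mathcal Z$, the function \eqref{eq:real} lies in $\Hs_*$ and is thus orthogonal to $\ell_a$. By \eqref{eq:b}, and with the functions $\Gamma_j^\pm$ of Lemma~\ref{lem:mellin}, this means
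\begin{equation}\label{eq:pexider}
\sum_{j\ne i}\Gamma_j^{e_j}(z_j)=0
\end{equation}
for all $z\in\mathcal Z$ and all signs. Changing one sign shows that $\Gamma_j^+=\Gamma_j^-$ on an interval. By Lemma~\ref{lem:mellin}(i), they are a single analytic function $\Gamma_j$ with $\Gamma_j(0)=0$.

Differentiating \eqref{eq:pexider} within $\mathcal Z$ gives $\Gamma_j'(z_j)=\Gamma_k'(z_k)$ for $j\ne k$. As there are at least three coordinates, $z_j$ and $z_k$ can be varied independently. All these derivatives therefore equal one constant $c$, and $\Gamma_j(z)=cz$ by analyticity. Now \eqref{eq:pexider} gives $c=0$. By Lemma~\ref{lem:mellin}(ii), $a_{ij}=a_{ji}=0$ whenever $\eta_j$ is non-Gaussian. Since $i$ was arbitrary and every pair contains a non-Gaussian innovation, $a=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Here $m\in\{1,2\}$ and $\nu=1-m/2\in\{1/2,0\}$. Let $\Psi:=1$ if $n=2$ and $\Psi:=\bar\Phi$ if $n=3$, and put $\gamma:=\int\phi^2/\Psi$. For fixed $a$, we have to show that
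\begin{equation}\label{eq:goal}
se^{\nu^2s^2}a'\I(\mu_s)a\to\gamma\,a'Ja .
\end{equation}
By Lemma~\ref{lem:score}, $b_i$ is bounded and decays faster than any power, so $R_i$ is bounded. We repeatedly use that $\lambda^c\mu_s(d\lambda)$ is $e^{c^2s^2/2}$ times the law of $\exp(cs^2+sZ)$, where $Z$ is standard normal.

\emph{Step 1: moment functions that attain the limit.} We may assume $a'Ja>0$ in this step. Let $K\ne0$ be continuous with compact support, and define $\psi(x):=\sum_ix_ih_i(x_{-i})\in\Hs(P)$ by
\[
h_i(y):=\frac{R_i(y/\|y\|)}{f_{-i}(0)\,\|y\|^{m/2}}\;K\Bigl(\frac{\log\|y\|-\nu s^2}s\Bigr).
\]
By \eqref{eq:b}, polar coordinates and dominated convergence,
\begin{align*}
\E[\psi\dot\ell_a]&=e^{\nu^2s^2/2}\sum_i\int\frac{R_i(\omega)}{f_{-i}(0)}\int_0^\infty b_i(\varrho\omega)\varrho^{m/2-1}\,\E K\Bigl(Z+\frac{\log\varrho}s\Bigr)\,d\varrho\,d\omega\\
&=e^{\nu^2s^2/2}\Bigl(a'Ja\int K\phi+o(1)\Bigr).
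\end{align*}
Similarly,
\[
\E[\eps_i^2h_i(\eps_{-i})^2]=se^{2\nu^2s^2}\int\frac{R_i(\omega)^2}{f_{-i}(0)^2}\int K(t)^2\,\E f_{-i}\bigl(e^{s(t-Z)-\nu s^2}\omega\bigr)\,dt\,d\omega .
\]
The function $f_{-i}$ is continuous and vanishes at infinity, so the inner expectation tends boundedly to $f_{-i}(0)\Psi(t)$. For $i\ne j$, we have $\|x_{-i}\|\ge|x_j|$ and hence $|x_ix_jh_ih_j|\le C|x_ix_j|^\nu$. The cross terms are therefore $O(\E\sigma^{2\nu})=O(e^{2\nu^2s^2})$, and
\[
\E\psi(\eps)^2=se^{2\nu^2s^2}\Bigl(a'Ja\int K^2\Psi+o(1)\Bigr).
\]
The supremum of $(\int K\phi)^2/\int K^2\Psi$ over $K$ is $\gamma$. By \eqref{eq:var}, the lower limit in \eqref{eq:goal} is at least $\gamma\,a'Ja$.

\emph{Step 2: moving the score to states of higher volatility.} Let
\[
\xi_{i,\lambda}(t):=\lambda^{-2}tf_{i,\lambda}(t),\qquad \zeta_{i,\lambda}:=-f_{i,\lambda}',\qquad b_{i,\lambda}(y):=\lambda^{-m}b_i(y/\lambda).
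\]
Then $\int t\,\xi_{i,\lambda}(t)\,dt=\int t\,\zeta_{i,\lambda}(t)\,dt=1$. At volatility $\kappa$,
\[
\ell_a(x/\kappa)f_\kappa(x)=\kappa^2\sum_{i\ne j}a_{ij}\,\zeta_{i,\kappa}(x_i)\,\xi_{j,\kappa}(x_j)\,f_{-ij,\kappa}(x_{-ij}).
\]
For any $\lambda>0$, every univariate factor of
\[
(\zeta_{i,\kappa}-\xi_{i,\lambda})(x_i)\,(\xi_{j,\kappa}-\xi_{j,\lambda})(x_j)\,f_{-ij,\kappa}(x_{-ij})
\]
has first moment zero. This product thus integrates to zero against every $\psi\in\Gs$. Subtracting it from each summand and collecting terms, we obtain
\begin{equation}\label{eq:move}
\begin{split}
\E[\psi(\kappa\eta)\ell_a]=\int\psi(x)\Bigl[\,&\kappa\sum_i\xi_{i,\lambda}(x_i)\,b_{i,\kappa}(x_{-i})\\
&-\kappa^2\sum_{i<j}(a_{ij}+a_{ji})\,\xi_{i,\lambda}(x_i)\,\xi_{j,\lambda}(x_j)\,f_{-ij,\kappa}(x_{-ij})\Bigr]dx .
\end{split}
\end{equation}
Define
\[
\Delta(\kappa):=\E[\sigma^{2\nu}\mathbf 1\{\sigma\ge\kappa\}],\qquad w(\lambda,\kappa):=\frac{\lambda^{2\nu}\mathbf 1\{\lambda\ge\kappa\}}{\Delta(\kappa)},
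\]
so that $\int w(\lambda,\kappa)\mu_s(d\lambda)=1$. Integrate \eqref{eq:move} against $w(\lambda,\kappa)\mu_s(d\lambda)\mu_s(d\kappa)$. Fubini's theorem applies: since $|\psi(x)|\le C\|x\|$, the absolute integral in \eqref{eq:move} is at most $C\kappa$ for $\lambda\ge\kappa$. The result is
\begin{equation}\label{eq:dual}
\E[\psi\dot\ell_a]=\E[\psi(\eps)\,\Xi(\sigma,\eps)]\quad\text{for all }\psi\in\Gs,\qquad \Xi:=\sum_i\Xi_i-\sum_{i<j}\Xi_{ij},
\end{equation}
where
\begin{align*}
\Xi_i(\lambda,x)&:=\frac{x_i}{\lambda^2f_{-i,\lambda}(x_{-i})}\int w(\lambda,\kappa)\,\kappa\,b_{i,\kappa}(x_{-i})\,\mu_s(d\kappa),\\
\Xi_{ij}(\lambda,x)&:=\frac{(a_{ij}+a_{ji})\,x_ix_j}{\lambda^4f_{-ij,\lambda}(x_{-ij})}\int w(\lambda,\kappa)\,\kappa^2f_{-ij,\kappa}(x_{-ij})\,\mu_s(d\kappa).
\end{align*}

Step 3 shows that $\Xi_i(\sigma,\eps)$ is square integrable. On the square-integrable functions of $(\sigma,\eta)$, the operators $Q_jY:=\eta_j\E[\eta_jY\mid\sigma,\eta_{-j}]$ are commuting orthogonal projections. From $\int x_jb_{i,\kappa}\,dx_j=\kappa(a_{ij}+a_{ji})f_{-ij,\kappa}$ and $\int x_lf_{l,\kappa}\,dx_l=0$, we find for distinct $i,j,l$ that
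\[
Q_i\Xi_i=\Xi_i,\qquad Q_j\Xi_i=\Xi_{ij}=\Xi_{ji},\qquad Q_l\Xi_{ij}=0.
\]
Hence $\Xi_i^\circ:=\Xi_i-\sum_{j\ne i}\Xi_{ij}$ is fixed by $Q_i$ and annihilated by the other projections, while $\Xi_{ij}$ is fixed by $Q_i$ and $Q_j$ and annihilated by the others. All the $\Xi_i^\circ$ and $\Xi_{ij}$, $i<j$, are therefore orthogonal. Their sum is $\Xi$. By \eqref{eq:var} and \eqref{eq:dual},
\begin{equation}\label{eq:upper}
a'\I(\mu_s)a\le\E\,\Xi^2=\sum_i\E(\Xi_i^\circ)^2+\sum_{i<j}\E\,\Xi_{ij}^2\le\sum_i\E\,\Xi_i^2 .
\end{equation}

\emph{Step 3: evaluating the bound.} Integrating out $x_i$ gives
\[
\E\,\Xi_i^2=\iint\frac{\lambda^{-2\nu}}{f_{-i}(y/\lambda)}\Bigl[\int w(\lambda,\kappa)\,\kappa^{1-m}b_i(y/\kappa)\,\mu_s(d\kappa)\Bigr]^2dy\,\mu_s(d\lambda).
\]
Write the square as twice an integral over $\kappa\le\kappa'$, and substitute $y=\kappa z$:
\[
\E\,\Xi_i^2=2\iint_{\kappa\le\kappa'}\frac{(\kappa\kappa')^\nu(\kappa/\kappa')^{m/2}}{\Delta(\kappa)}\int b_i(z)\,b_i(\kappa z/\kappa')\,\Lambda\,dz\;\mu_s(d\kappa)\,\mu_s(d\kappa'),
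\]
where $\Lambda$ is the mean of $1/f_{-i}(\kappa z/\lambda)$ when $\lambda$ has the law $w(\lambda,\kappa')\mu_s(d\lambda)$. Now put $\log\kappa'=\nu s^2+st$ and $\kappa=e^{-u}\kappa'$. Then $\Delta(\kappa)=e^{2\nu^2s^2}\bar\Phi(t-u/s-\nu s)$, and
\begin{equation}\label{eq:triple}
se^{\nu^2s^2}\E\,\Xi_i^2=2\int_0^\infty\!\!\int_\R\int_{\R^m}e^{-mu/2}\,\frac{\phi(t)\,\phi(t-u/s)}{\bar\Phi(t-u/s-\nu s)}\,b_i(z)\,b_i(e^{-u}z)\,\Lambda\,dz\,dt\,du .
\end{equation}
Since $\kappa/\lambda\le e^{-u}$, Assumption~\ref{ass:cv}(iii) gives $1/f_{-i}(\kappa z/\lambda)\le C/f_{-i}(e^{-u}z)$, and thus $|b_i(e^{-u}z)|\Lambda\le C(1+\|z\|)^C$. The normal hazard rate is increasing and $\nu\ge0$, so
\[
\frac{\phi(t-u/s)}{\bar\Phi(t-u/s-\nu s)}\le\frac{\phi(t)}{\bar\Phi(t)}\le1+|t|.
\]
The integrand in \eqref{eq:triple} is therefore dominated, uniformly in $s$, by the integrable function $Ce^{-mu/2}\phi(t)(1+|t|)|b_i(z)|(1+\|z\|)^C$. This also justifies the preceding changes in the order of integration.

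For fixed $t$, the variable $\log(\lambda/\kappa')$ has the law of $s(Z-t+\nu s)$ conditional on $Z\ge t-\nu s$. It tends to infinity in probability, so $\Lambda\to1/f_{-i}(0)$ by bounded convergence. Hence \eqref{eq:triple} tends to
\[
\frac{2\gamma}{f_{-i}(0)}\int_0^\infty\!\!\int e^{-mu/2}\,b_i(z)\,b_i(e^{-u}z)\,dz\,du .
\]
With $z=\varrho\omega$ and $\varrho'=e^{-u}\varrho$, the double integral becomes
\[
\int\!\!\iint_{0<\varrho'<\varrho}b_i(\varrho\omega)\,b_i(\varrho'\omega)\,(\varrho\varrho')^{m/2-1}\,d\varrho'\,d\varrho\,d\omega=\frac12\int R_i(\omega)^2d\omega .
\]
Summing over $i$ in \eqref{eq:upper} shows that the upper limit in \eqref{eq:goal} is at most $\gamma\,a'Ja$.

\emph{Step 4: nonsingularity for $n=3$.} Suppose that $a'Ja=0$, and let $\{i,j,k\}=\{1,2,3\}$. Then $R_i=0$ a.e. For $z\in(-1,0)$, the function $|y_j|^z|y_k|^{-1-z}$ restricted to any quadrant is homogeneous of degree $-1$ and integrable against $|b_i|$. By polar coordinates, its integral against $b_i$ is zero. In the notation of Lemma~\ref{lem:mellin}, $\Gamma_j^e(z)+\Gamma_k^{e'}(-1-z)=0$ for all signs $e,e'$. Thus $\Gamma_j$ and $\Gamma_k$ do not depend on the sign and vanish at zero.

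If $f_j$ is symmetric, then also $\Gamma_j^+=-\Gamma_j^-$, so $\Gamma_j=0$. For non-Gaussian $f_j$, Lemma~\ref{lem:mellin}(ii) gives $a_{ij}=a_{ji}=0$. If instead $\chi_j$ is continuous at zero with $\chi_j(0)\ne0$, let $z\downarrow-1$. The normalized weight $|y|^zf_j(y)$ concentrates at zero, so $a_{ji}\chi_j(0)=-\Gamma_k(0)=0$ and $a_{ji}=0$. Then $0=\Gamma_j^+(0)=a_{ij}\E[\eta_j\mid\eta_j>0]$ gives $a_{ij}=0$. Every pair contains an index $j$ of one of these two kinds, so $a=0$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:score}
Under Assumption~\ref{ass:cv}, each $f_i$ is bounded and decays faster than any power. Assumption~\ref{ass:wi} holds with the score \eqref{eq:score}, and
\begin{equation}\label{eq:b}
\E[\eta_i\ell_a\mid\eta_{-i}=y]=\sum_{j\ne i}\bigl(a_{ij}y_j+a_{ji}\chi_j(y_j)\bigr)=\frac{b_i(y)}{f_{-i}(y)}.
\end{equation}
\end{lemma}

\begin{proof}
The density is continuous, and Assumption~\ref{ass:cv}(iii) gives $|x|f_i(x)\le C\,\mathbb P(|\eta_i|\ge|x|/2)$. This proves the first claim. Integration by parts yields $\E\chi_i(\eta_i)=0$ and $\E[\eta_i\chi_i(\eta_i)]=1$, and \eqref{eq:b} follows. Mean independence holds because $\E[\eps_i\mid\sigma,\eta_{-i}]=0$.

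Since $(1+|x|)(\sqrt{f_i})'\in L^2$, the square-root density of $\eta$ is $L^2$-differentiable under each shear $x_i\mapsto x_i+tx_j$, with score $\ell_{ij}$, and under each dilation of one coordinate. Near zero, $I_n+A$ is a product of such shears with parameters $a_{ij}+O(\|a\|^2)$ and of dilations by factors $1+O(\|a\|^2)$. These act as strongly continuous unitary groups, so the law of $(I_n+A)\eta$ is DQM with score $\ell$. The same holds jointly with the independent variable $\sigma$. Passing to a statistic preserves DQM and replaces the score by its conditional expectation \citep{LY88}. Applied to $\sigma(I_n+A)\eta$, this gives \eqref{eq:score}.
\end{proof}

\begin{lemma}\label{lem:theta}
Let Assumption~\ref{ass:cv} hold with $\mu=\mu_s$, $s>0$.
\begin{enumerate}[label=(\roman*)]
\item The projection of the constant one on the closed span of $\{\sigma^k:k\ge r\}$ has second moment $\rho_r(s)$.
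\item Every polynomial $\psi$ with homogeneous parts $\psi_k$ satisfies
\[
\E\psi(\sigma\eta)^2\ge\theta(s)\sum_k\E\sigma^{2k}\,\E\psi_k(\eta)^2,\qquad \theta(s):=(q)_\infty\prod_{j\ge0}(1-q^{j+1/2})^2 .
\]
Here $\theta(s)>0$, and $\theta(s)\to1$ as $s\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The variables $X_k:=\sigma^k/(\E\sigma^{2k})^{1/2}$ satisfy $\E[X_kX_l]=q^{(k-l)^2/2}$, so (i) is a classical prediction problem for a stationary sequence. Define
\[
c(z):=(q)_\infty^{1/2}\prod_{j\ge0}(1+q^{j+1/2}z).
\]
Euler's identity and Jacobi's triple product \citep[Chapter 10]{AAR99} state that
\[
c(z)=(q)_\infty^{1/2}\sum_{k\ge0}\frac{q^{k^2/2}}{(q)_k}z^k,\qquad |c(z)|^2=\sum_{k\in\mathbb Z}q^{k^2/2}z^k\quad\text{for }|z|=1.
\]
Hence $X_k\mapsto z^kc(z)$ extends to an isometry into $L^2$ of the unit circle. As $c$ has no zero in the closed unit disc, the closed span of $\{z^kc:k\ge r\}$ equals that of $\{z^k:k\ge r\}$. The squared norm of the projection of $X_0=1$ is thus the sum of the squared coefficients of $c$ from order $r$ on, which is $\rho_r(s)$.

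On the circle, $|c|^2\ge\theta(s)$. Therefore $\E(\sum_kt_kX_k)^2\ge\theta(s)\sum_kt_k^2$ for all finite real sequences $(t_k)$. Applying this conditionally on $\eta$ with $t_k=(\E\sigma^{2k})^{1/2}\psi_k(\eta)$ proves (ii).
\end{proof}

\begin{lemma}\label{lem:member}
Under Assumption~\ref{ass:cv}, $\Hs_*\subset\Hs(P)$.
\end{lemma}

\begin{proof}
For locally square-integrable $\psi$, let $T_i\psi(x):=\frac32x_i\int_{-1}^1t\,\psi(t,x_{-i})\,dt$, where $t$ takes the place of $x_i$. These operators commute, are continuous on $L^2_{\mathrm{loc}}$, and $T_i$ fixes every function $x_ih(x_{-i})$. Thus $\prod_i(1-T_i)$ annihilates $\Gs$. It also annihilates $\Hs(P_\eta)$, since convergence in $L^2(P_\eta)$ implies convergence in $L^2_{\mathrm{loc}}$. For $\psi\in\Hs_*$, telescoping gives
\[
\psi=\sum_i\psi^{(i)},\qquad \psi^{(i)}:=T_i\prod_{l<i}(1-T_l)\psi,
\]
and $\psi^{(i)}$ has the form $x_ih_i(x_{-i})$. It suffices to show that $\psi^{(i)}\in L^2(P)$.

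Let $\|\cdot\|_\lambda$ be the norm of $L^2(f_\lambda)$, and note that $\|\psi\|_\lambda=\|\psi\|_1$. For $\lambda\ge1$, we have $f_{i,\lambda}\ge1/(C\lambda)$ on $[-1,1]$. By the Cauchy--Schwarz inequality, $T_i$ has norm at most $C\lambda^{3/2}$ on $L^2(f_\lambda)$, and so $\|\psi^{(i)}\|_\lambda^2\le C\lambda^{3n}\|\psi\|_1^2$. For $\lambda\le1$, Assumption~\ref{ass:cv}(iii) gives $f_\lambda\le C\lambda^{-n}\prod_if_i$, and so $\|\psi^{(i)}\|^2_\lambda\le C\lambda^{-n}\|\psi\|_1^2$. Both bounds are integrable under $\mu\in\mathcal M$.
\end{proof}

\begin{lemma}\label{lem:mellin}
Under Assumption~\ref{ass:cv}, fix $a$ and $i$. For $j\ne i$ and $z>-1$, let $v_j(y):=a_{ij}y+a_{ji}\chi_j(y)$ and
\[
\Gamma_j^\pm(z):=\frac{\E[v_j(\eta_j)\,|\eta_j|^z\,\mathbf 1\{\pm\eta_j>0\}]}{\E[|\eta_j|^z\,\mathbf 1\{\pm\eta_j>0\}]}.
\]
\begin{enumerate}[label=(\roman*)]
\item Both functions are real analytic. If they agree on an interval, they agree everywhere and vanish at $z=0$.
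\item If both vanish identically and $\eta_j$ is non-Gaussian, then $a_{ij}=a_{ji}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The functions $f_j$ and $v_jf_j$ are bounded and decay faster than any power. Numerator and denominator are therefore analytic on $\operatorname{Re}z>-1$, and the denominator is positive for real $z$. A convex combination of $\Gamma_j^+(0)$ and $\Gamma_j^-(0)$ equals $\E v_j(\eta_j)=0$, which proves (i).

In (ii), the numerators vanish on the imaginary axis by analyticity. There they are the Fourier transforms of the integrable functions $\tau\mapsto e^\tau(v_jf_j)(\pm e^\tau)$, so $v_j=0$ a.e. If $a_{ji}\ne0$, then $\chi_j$ is linear and $\eta_j$ is Gaussian. Hence $a_{ji}=0$, and then $a_{ij}=0$.
\end{proof}

\end{document}
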